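# Asymptotically optimal decay rates for almost fixed-time stabilization in the presence of unknown delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how fast a controllable linear system with delayed state measurements can be stabilized when the bound $f_0$ on its model uncertainty is small. For delays bounded by $\tau_M$, the best decay rate in an input-to-state stability estimate is $(\kappa^{-1}+o(1))\ln(1/f_0)/\tau_M$ as $f_0\to0$. We find $\kappa$ for a known delay, an unknown constant delay, an unknown time-varying delay common to all sensors, and separate unknown time-varying sensor delays. If the system matrix $A$ is nonzero and of order at least two, the four values are $1,2,q,\ell$ for linear time-varying controllers and $1,1,2,\ell$ for arbitrary causal controllers. Here $q$ and $\ell$ are the nilpotency indices, possibly infinite, of $A$ and of its entrywise absolute value. For separate sensor delays and an exact model, we also show that fixed-time stabilization is possible if and only if the graph of $A$ is acyclic, with infimal settling time $\ell\tau_M$.

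## I. Introduction

An uncertain delay restricts what feedback can achieve. For unstable plants, time-invariant linear controllers have a limited delay margin [1], while periodic linear controllers can tolerate any prescribed range of constant delays [2]. Low-gain feedback copes with unknown time-varying delays when all open-loop poles are zero, at the cost of slow convergence [3]. For clock offsets, limits valid for all causal controllers were found for scalar plants in [4], which also showed that these limits can disappear for plants of higher order.

Fixed-time control asks for convergence within a time that does not depend on the initial state. Periodic delayed feedback of act-and-wait type [5] achieves this when the delay is known [6]. Zhang, Fridman and Wang [7] showed that a constant delay need not be known if $A^q=0$. Their settling time is $3qh$ for any $h\ge\tau_M$. They also covered unknown fast-varying delays for the single integrator. Output-feedback versions for nilpotent matrices and unknown constant delays followed in [8], [9].

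Under a sector-bounded perturbation of size $f_0$, the guarantee of [7] becomes *almost* fixed-time input-to-state stability (ISS), a notion taken there from work of Mazenc and coauthors. The decay is exponential, and its rate grows without bound as $f_0\to0$. For an exact input matrix, the rate established in [7] is
$$\frac{\ln(1/f_0)+O(1)}{3(q+1)h}.$$
This raises the question of how much of the denominator is unavoidable. To our knowledge, it has not been studied.

In this paper, we find the optimal denominator for four classes of delays, both for linear and for arbitrary causal controllers. For an unknown constant delay and $A\ne0$, the optimal linear value is $2\tau_M$, whatever the nilpotency index. Thus ignorance of the delay asymptotically halves the rate of linear control, whereas nonlinear control loses nothing at leading order. Once the delay may drift, however slowly, the linear value becomes $q\tau_M$. If each sensor has its own fast-varying delay, nonlinear control has no advantage at leading order, and the value is set by the longest path in the graph of $A$.

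The main work lies in the impossibility results, which allow controllers with arbitrary memory and gain. The matching designs use the Gramian inputs of [6], the nilpotency argument of [7], probing in the spirit of [2], and a shrinking radius as in quantized control [10].

**Notation.** $|\cdot|$ is the Euclidean norm or its induced norm, and $|x|_S=\sup_{t\in S}|x(t)|$. Lebesgue measure is written $\operatorname{meas}$. The letters $C$ and $c$ stand for positive constants that may change from line to line. They may depend on $A$, $B_0$, $\tau_M$ and fixed auxiliary parameters, but not on $f_0$ or on the signals.

## II. Optimal Almost Fixed-Time Rate

Consider the system
$$
\begin{aligned}
\dot x(t)&=Ax(t)+(B_0+\Delta B)u(t)+f(t,x(t))+w_1(t),\\
y_i(t)&=x_i(t-\tau_i(t))+w_{2,i}(t),\qquad i=1,\dots,n,
\end{aligned}\tag{1}
$$
where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $x(s)=0$ for $s<0$. The disturbances $w_1,w_2$ are piecewise continuous and locally bounded. The unknown function $f$ is continuous and locally Lipschitz in $x$. The uncertainties satisfy
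$$|f(t,x)|\le f_0|x|,\qquad |\Delta B|\le\varepsilon.$$

**Assumption 1.** The pair $(A,B_0)$ is controllable, $\tau_M>0$, and $0\le\varepsilon\le f_0\le1$.

We distinguish four classes of delays.

- **D1:** $\tau_i\equiv\tau_M$, so the delay is known.
- **D2:** $\tau_i\equiv\tau$, an unknown constant in $[0,\tau_M]$.
- **D3:** $\tau_i=\tau(t)$, an unknown piecewise continuous function with values in $[0,\tau_M]$.
- **D4:** the $\tau_i(t)$ are unrelated functions of the kind in D3.

**Definition 1.** A *causal controller* is a map $y\mapsto u$ between locally bounded measurable functions such that, for every $t$, the restriction of $u$ to $[0,t)$ depends only on that of $y$. It is *linear* if this map is linear.

**Definition 2.** A rate $\lambda>0$ is *attainable* if there are a controller and a constant $M$ such that closed-loop solutions exist on $[0,\infty)$ and satisfy
$$|x(t)|\le M\big(\mathrm e^{-\lambda t}|x(0)|+|w_1|_{[0,t]}+|w_2|_{[0,t]}\big)\tag{2}$$
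for all admissible delays, uncertainties, disturbances and initial states. For given classes of delays and controllers, $\lambda^*(f_0)$ is the supremum of the attainable rates, or zero if there are none. The controller and $M$ may depend on $f_0$.

Let $q$ be the least integer with $A^q=0$, and let $q=\infty$ if there is none. The *graph of $A$* has an edge $k\to i$ whenever $a_{ik}\ne0$, and loops count as cycles. Denote
$$I_0=\{1,\dots,n\},\qquad I_{j+1}=\{i:\ a_{ik}\ne0\text{ for some }k\in I_j\}.$$
Let $V_j$ be the space of vectors supported on $I_j$. Then
$$AV_j\subset V_{j+1}\subset V_j.\tag{3}$$
Let $\ell$ be the least $j$ with $V_j=\{0\}$, or $\infty$ if there is none. This is the nilpotency index of the matrix $(|a_{ik}|)$. It is finite exactly when the graph is acyclic, and it then counts the vertices of a longest path.

Our main result is as follows.

**Theorem 1.** *Consider system (1) under Assumption 1, with $A\neq0$ and $n\ge2$. Then*
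$$\lim_{f_0\to0^+}\frac{\tau_M\,\lambda^*(f_0)}{\ln(1/f_0)}=\frac1\kappa,\tag{4}$$
*where $1/\infty=0$ and $\kappa$ is given by the following table.*

| Delay class | Linear controllers | All causal controllers |
|---|:-:|:-:|
| D1: known | $1$ | $1$ |
| D2: unknown constant | $2$ | $1$ |
| D3: common time-varying | $q$ | $2$ |
| D4: separate time-varying | $\ell$ | $\ell$ |

*For any fixed $\mu>0$, the entry $q$ is unchanged if D3 is restricted to smooth delays with $\tau\ge\tau_M-\mu$ and $|\dot\tau|\le\mu$.*

The last row has a counterpart for exact models.

**Theorem 2.** *Let $(A,B_0)$ be controllable, let $f$, $\Delta B$, $w_1$ and $w_2$ vanish, and consider class D4 with $\tau_M>0$.*

*1) If the graph of $A$ is acyclic, the infimum of the times by which a causal controller can bring every solution to rest at zero is $\ell\tau_M$. Linear controllers approach this infimum.*

*2) If the graph has a cycle, there are $c,H>0$ such that every causal controller admits a solution with $|x(0)|\le1$ and $|x(kH)|\ge c^k$ for all integers $k\ge1$. In particular, finite-time stabilization is impossible.*

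**Remark 1.** The proofs also cover the cases left out of Theorem 1. If $A=0$, every entry equals one. If $n=1$ and $A\ne0$, the first two rows are unchanged, and D3 coincides with D4, for which $\kappa=\infty$.

## III. Almost Fixed-Time Control

This section proves the lower bounds on $\lambda^*$. We say that a number $\kappa$ is *achieved* if the lower limit of the ratio in (4) is at least $1/\kappa$.

### A. Periodic Repetition of a Control Cycle

Fix $\eta>0$ and let $h=\tau_M+\eta$. The Gramians of $(A,B_0)$ and $(-A,B_0)$ provide continuous matrices $U,\tilde U$ on $[0,\eta]$ with
$$\int_0^\eta \mathrm e^{-At}B_0U(t)\,\mathrm dt=\int_0^\eta \mathrm e^{At}B_0\tilde U(t)\,\mathrm dt=I.$$
A *pulse $v$ at time $a$* is the input $U(t-a)v$ on $[a,a+\eta)$. It adds $\mathrm e^{A(t-a)}v$ to the nominal state for $t\ge a+\eta$. The input is zero wherever it is not specified.

Denote $d=f+\Delta Bu+w_1$ and $\bar w=|w_1|_{[0,\infty)}+|w_2|_{[0,\infty)}$. By causality, the disturbances can be set to zero after time $t$. It is therefore enough to prove (2) with $\bar w$ as the disturbance term.

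A *cycle* is a control law on $[0,T)$ that reads $y$ only at times $t\ge\tau_M$ and consists of a fixed finite number of intervals. The input on each interval is determined at its left endpoint and is bounded by $C$ times the supremum of the readings made so far. When a cycle is repeated periodically, its readings concern only states of the current period.

**Lemma 1.** *For small $f_0$, every cycle satisfies*
$$
\begin{aligned}
|x|_{[0,T]}+|u|_{[0,T)}&\le C(|x(0)|+\bar w),\\
|d|_{[0,T)}&\le C(f_0|x(0)|+\bar w).
\end{aligned}\tag{5}
$$
*If, in addition, for some integer $N\ge1$,*
$$|x(T)|\le C\big(f_0^N|x(0)|+\bar w\big),\tag{6}$$
*then $\kappa=T/(N\tau_M)$ is achieved. A linear cycle that gives $x(T)=0$ for all admissible delays when $d=w_2=0$ satisfies (6) with $N=1$.*

**Proof.** Variation of constants on the successive intervals gives
$$|x|_{[0,T]}+|u|_{[0,T)}\le C(|x(0)|+|d|_{[0,T)}+\bar w).$$
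Since $|d|\le f_0(|x|+|u|)+\bar w$, we obtain (5) for small $f_0$. Iterating (6), and using (5) within each period, gives (2) with $\lambda=T^{-1}\ln(1/(Cf_0^N))$.

For the last claim, fix the delays. Then $x(T)$ is a linear function of $(x(0),d,w_2)$ that does not involve $x(0)$. Hence $|x(T)|\le C(|d|_{[0,T)}+\bar w)$, and (5) applies. ∎

### B. Known and Fast-Varying Delays: Linear Control

**Proposition 1.** *Linear controllers achieve $\kappa=1$ in D1, $\kappa=q$ in D3 if $q<\infty$, and $\kappa=\ell$ in D4 if $\ell<\infty$.*

**Proof.** Let $d=w_2=0$. In D1, the pulse $-\mathrm e^{A\tau_M}y(\tau_M)$ at time $\tau_M$ gives $x(h)=0$.

In D3 and D4, apply the pulse $-y(\tau_M)$ at time $\tau_M$, so that
$$x(h)=\mathrm e^{A\eta}\big(x(\tau_M)-y(\tau_M)\big).$$
In D3, the difference in parentheses is $(I-\mathrm e^{-A\tau(\tau_M)})x(\tau_M)$. Thus $x(0)\in A^j\mathbb R^n$ implies $x(h)\in A^{j+1}\mathbb R^n$.

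In D4, suppose that $x(0)\in V_j$. By (3), the components $x_i$ with $i\notin I_{j+1}$ are constant on $[0,\tau_M]$. They are therefore measured exactly, and $x(h)\in V_{j+1}$.

Repeating this step gives $x(qh)=0$ in D3 and $x(\ell h)=0$ in D4. Apply Lemma 1 and let $\eta\to0$. ∎

### C. Unknown Constant Delay: Linear Control

A reading of the free motion equals the state multiplied by $\mathrm e^{-A\tau}$. The next controller undoes this factor by sending the reading through the delay a second time.

**Proposition 2.** *Linear controllers achieve $\kappa=2$ in D2.*

**Proof.** Let $\xi=y(\tau_M)$ and apply $u(\tau_M+t)=\tilde U(t)\xi$ for $t\in[0,\eta)$. At time $\tau_M+h$, compute
$$\hat x=\mathrm e^{Ah}y(\tau_M+h)-y(\tau_M)-2A\int_0^h\mathrm e^{At}y(\tau_M+t)\,\mathrm dt .$$
If $d=w_2=0$, then $\dot y(t)=Ay(t)+B_0u(t-\tau)$ for almost all $t\ge\tau_M$. Integration by parts gives
$$\hat x=\int_\tau^{\tau+\eta}\mathrm e^{At}B_0\tilde U(t-\tau)\xi\,\mathrm dt=\mathrm e^{A\tau}\xi=x(\tau_M).$$
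Hence the pulse
$$-\mathrm e^{Ah}\Big(\hat x+\int_0^\eta\mathrm e^{-At}B_0\tilde U(t)\xi\,\mathrm dt\Big)$$
at time $\tau_M+h$ yields $x(2h)=0$. Apply Lemma 1 and let $\eta\to0$. ∎

### D. Unknown Constant Delay: Nonlinear Control

A nonlinear controller can estimate the delay once and reuse the estimate.

**Proposition 3.** *Causal controllers achieve $\kappa=1$ in D2.*

**Proof.** Fix $N\ge1$ and $u_0$ with $|B_0u_0|=1$. Let $\varrho=|y(\tau_M)|$, and apply $u=\varrho u_0$ on $[\tau_M,2\tau_M)$. The vector
$$\zeta=y(2\tau_M)-y(\tau_M)-A\int_{\tau_M}^{2\tau_M}y(t)\,\mathrm dt$$
differs from $\varrho(\tau_M-\tau)B_0u_0$ by at most $C(f_0|x(0)|+\bar w)$, by (5).

Let $\hat\tau$ be the projection of $\tau_M-|\zeta|/\varrho$ onto $[0,\tau_M]$, with $\hat\tau=0$ if $\varrho=0$. Then $\varrho|\hat\tau-\tau|\le C(f_0|x(0)|+\bar w)$. We also have $|x(0)|\le C(\varrho+f_0|x(0)|+\bar w)$. Therefore $\sigma=f_0+|\hat\tau-\tau|$, which is at most $1+\tau_M$, satisfies
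$$\sigma|x(0)|\le C(f_0|x(0)|+\bar w).\tag{7}$$

Now perform $N$ steps of length $h$. In each step, wait for time $\tau_M$, read $y$, and apply the pulse $-\mathrm e^{A\hat\tau}y$. A step beginning at $t$ gives $|x(t+h)|\le C(\sigma|x(t)|+\bar w)$. Thus, for $T=2\tau_M+Nh$,
$$|x(T)|\le C(\sigma^N|x(0)|+\bar w).$$
If $\bar w<f_0|x(0)|$, then (7) gives $\sigma\le Cf_0$. Otherwise, it gives $\sigma^N|x(0)|\le C\bar w$. In both cases (6) holds. Let $N\to\infty$ and $\eta\to0$. ∎

### E. Common Fast-Varying Delay: Nonlinear Control

An error in the sampling instant displaces a reading along the trajectory. We take two readings on trajectories that run in different directions.

**Proposition 4.** *If $n\ge2$, causal controllers achieve $\kappa=2$ in D3.*

**Proof.** We first construct a block of length $T_b=2h+\eta$ with a parameter $r\geq0$. Its input is bounded by $Cr$ for every state, and
$$|x(0)|\le r\quad\Longrightarrow\quad|x(T_b)|\le C_b(f_0r+\bar w).\tag{8}$$

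Let $\Gamma(s)=\int_0^s\mathrm e^{At}\mathrm dt$. By analyticity, $\Gamma(s)$ is singular for only finitely many $s\in[-\tau_M,\tau_M]$. We can therefore choose orthonormal vectors $b_1,b_2$ such that, on this interval, $\Gamma(s)b_j=0$ implies $\Gamma(s)=0$.

Let $W_1=[\eta,h]$ and $W_2=[h+\eta,2h]$. There is a bounded input whose nominal zero-state response $p$ satisfies $\dot p(t)=\mathrm e^{At}b_j$ on $W_j$. Indeed, $[A\ \ B_0]$ has rank $n$, so the required velocity at the left endpoint of $W_j$ can be written as $Ap_j+B_0u_j$. Steer to $p_j$ during the preceding interval of length $\eta$, and hold the input at $u_j$ on $W_j$.

Apply this input multiplied by $Kr$, where $K$ is fixed below. The nominal state from $\xi$ is $X(t,\xi)=\mathrm e^{At}\xi+Krp(t)$. Choose $\hat x$ with $|\hat x|\le r$, and $\hat s_j\in W_j$, to minimize
$$\max_{j=1,2}|y(jh)-X(\hat s_j,\hat x)|.$$
End the block with the pulse $-X(2h,\hat x)$ at time $2h$.

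Suppose that $|x(0)|\le r$, and let $s_j=jh-\tau(jh)\in W_j$. Gronwall's inequality gives $|d|\le C(f_0r+\bar w)$ throughout the block. Hence
$$\mathcal E:=\max_j|y(jh)-X(s_j,x(0))|\le C(f_0r+\bar w).$$
To prove (8), it suffices to show that $|x(0)-\hat x|\le C\mathcal E$. This is clear if $\mathcal E\ge r$, so let $\mathcal E<r$. Minimality gives $|X(s_j,x(0))-X(\hat s_j,\hat x)|\le2\mathcal E$. With $\sigma_j=\hat s_j-s_j$, it follows that
$$\big|x(0)-\hat x-\Gamma(\sigma_j)(Krb_j+A\hat x)\big|\le2\mathrm e^{2|A|h}\mathcal E.\tag{9}$$

In particular, $|\Gamma(\sigma_j)b_j|=O(1/K)$. By compactness, the distance from $\sigma_j$ to the zeros of $\Gamma$ tends to zero, uniformly, as $K\to\infty$. Every zero $s$ of $\Gamma$ is a period of $\Gamma$, since $\mathrm e^{As}=I+A\Gamma(s)=I$. We may thus replace $\sigma_j$ in (9) by a number close to zero.

Since $\Gamma(\sigma)=\sigma(I+O(\sigma))$, for a sufficiently large fixed $K$ the vector $\Gamma(\sigma_j)(Krb_j+A\hat x)$ is a multiple of some $\tilde b_j$ with $|\tilde b_j-b_j|\le1/4$. By (9), $x(0)-\hat x$ lies within $C\mathcal E$ of both lines $\mathbb R\tilde b_1$ and $\mathbb R\tilde b_2$. The angle between these lines is bounded away from zero, which proves (8).

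We now form a cycle. Wait until $\tau_M$. Gronwall's inequality gives $|x(\tau_M)|\le C_0(|y(\tau_M)|+\bar w)$. Then run $N$ blocks with parameters
$$r_0=2C_0|y(\tau_M)|,\qquad r_{j+1}=2C_bf_0r_j.$$
If $\bar w>|y(\tau_M)|$, then $|x(\tau_M)|$ and all the $r_j$ are at most $C\bar w$, and so is the final state.

Otherwise, $|x(\tau_M)|\le r_0$. By (8), the state after block $j$ is at most $r_{j+1}$ as long as $\bar w\le f_0r_j$. If this condition never fails, the final state is at most $r_N\le Cf_0^N(|x(0)|+\bar w)$. If it first fails at $j$, then both $r_{j+1}$ and the state after block $j$ are at most $2C_b\bar w$, so the final state is at most $C\bar w$.

Thus (6) holds with $T=\tau_M+NT_b$. Let $N\to\infty$ and $\eta\to0$. ∎

## IV. Limits on the Decay Rate

The next result shows that the leading terms of these rates cannot be improved.

**Proposition 5.** *The upper limit of the ratio in (4) is at most:*

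*1) $1$ for causal controllers in D1, and hence in every class;*

*2) $1/\ell$ for causal controllers in D4;*

*3) $1/2$ for causal controllers in D3, if $A\ne0$;*

*4) $1/2$ for linear controllers in D2, if $A\ne0$;*

*5) $1/(k+1)$ for linear controllers in D3, if $k\ge1$ and $A^k\ne0$, even for the restricted delays of Theorem 1.*

The proof occupies Appendices A1–A4. Theorem 1 follows from Propositions 1–5, with $k=q-1$ if $q<\infty$ and with $k\to\infty$ otherwise. Theorem 2 is proved in Appendix A2.

**Remark 2.** These proofs use only $w_1=w_2=0$, $\Delta B=0$ and linear perturbations $f(t,x)=D(t)x$. Hence Theorem 1 is unchanged if ISS is weakened to uniform exponential stability.

## V. Examples

### A. Example 1: Triple Integrator

Here $q=\ell=3$. For an unknown constant delay, the estimate of [7] with $h=\tau_M$ corresponds to $\kappa=12$. The optimal values are $2$ for linear control and $1$ for nonlinear control. Any fixed positive drift allowance raises the linear value to $3$.

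### B. Example 2: The Choice of Sensors

Consider $\ddot z=u$ with two sensors in class D4. If they measure $z$ and $\dot z$, then $\ell=2$, and the infimal settling time is $2\tau_M$. If they measure $z$ and $z+\dot z$, then in sensor coordinates
$$A=\begin{bmatrix}-1&1\\-1&1\end{bmatrix}.$$
We still have $A^2=0$, but the graph has cycles. By Theorem 2, no causal controller gives finite-time convergence, however small $\tau_M>0$ is.

### C. Example 3: Cancellation Between Paths

Let $B_0=I$ and $Ax=(0,\ x_1,\ x_1,\ x_2-x_3)^{\mathrm T}$. The two paths from vertex 1 to vertex 4 cancel, so $q=2$ while $\ell=3$. The optimal $\kappa$ is therefore $2$ in D3 and $3$ in D4, for both controller classes.

## VI. Conclusion

We have found the leading term of the best almost fixed-time decay rate for four classes of measurement delays. The nilpotency index governs linear control under a common varying delay. Its graph counterpart governs all causal control under separate fast-varying delays. The results assume $\varepsilon\le f_0$ and do not optimize the disturbance gain, which may be large for short pulses. Lower-order terms and discrete-time systems remain to be studied.

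## Appendix

### A1: Preliminaries and the Proof of Proposition 5, Part 1

Fix a controller and a small $\eta\in(0,\tau_M/5)$, and let $H=\tau_M-2\eta$. The constants $c\in(0,1]$ below do not depend on the controller.

A *scenario* consists of an initial state with $|x(0)|\le1$, admissible delays that are all at least $\eta$, and a continuous matrix $D(t)$ with $|D(t)|\le f_0$. We take $f=Dx$, $\Delta B=0$ and $w_1=w_2=0$. The method of steps gives a unique solution.

Fix a density $\gamma$, equal to $3/8$ except in A4. A scenario is *$r$-large at $a$* if $D=0$ on $[a,\infty)$ and the open set
$$E=\{t\in(a,a+\eta):\ |x(t)|>r\}$$
has measure at least $\gamma\eta$.

**Lemma 2.** *If $x$ and $\delta$ are continuous and $|\delta(t)|\ge\rho>0$ on a measurable set $S$, there is $\theta\in\{\pm1,\pm1/3\}$ such that $|x+\theta\delta|>\rho/4$ on a subset of $S$ of measure at least $\frac34\operatorname{meas}S$.*

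**Proof.** At each $t\in S$, the four vectors are at least $2\rho/3$ apart. At most one of them has norm at most $\rho/4$. Average over $\theta$. ∎

**Lemma 3.** *Let a scenario be $r$-large at $a$. Let $\phi$ be continuous with compact support in $E$, with $0\le\phi\le\Lambda$ and $\int\phi=1$. There is $c_0>0$, depending only on $A,\eta,\Lambda$, such that for $|v|\le c_0f_0r$ the additional forcing*
$$g(t)=\phi(t)\mathrm e^{A(t-a)}v\tag{10}$$
*produces the solution of another scenario. Its matrix $D$ differs from the original one only on $(a,a+\eta)$.*

**Proof.** Take $1/c_0=2\mathrm e^{|A|\eta}\max\{1,\Lambda\}$. The input is unchanged before $a+\eta$, because the delays are at least $\eta$. Up to that time, the state therefore changes by at most $r/2$. On the support of $\phi$, the new state satisfies $|x|>r/2$, while $|g|\le f_0r/2$. Set $D=gx^{\mathrm T}/|x|^2$ on this support. ∎

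An open set of measure at least $\alpha$ supports such a $\phi$ with $\Lambda=2/\alpha$. We refer to (10) as *injecting $v$*.

On $[0,\eta)$ we have $y=0$, so the input there does not depend on $x(0)$. Lemma 2, applied to multiples of a unit initial state, gives a scenario that is $r_0$-large at $0$ for some $r_0>0$. Suppose that, for every $N$, some scenario is $r_0\rho^N$-large at $NT$. Then (2) gives $r_0\rho^N\le M\mathrm e^{-\lambda NT}$ for all $N$, and hence
$$\lambda\le T^{-1}\ln(1/\rho).\tag{11}$$

**Lemma 4.** *For a constant common delay $\tau\ge H+\eta$, a scenario that is $r$-large at $a$ can be changed into one that is $cf_0r$-large at $a+H$.*

**Proof.** Inject $\theta v$ with $|v|=c_0f_0r$. The input is unchanged before $a+H+\eta$. On $[a+H,a+H+\eta]$, the state therefore changes by $\theta\mathrm e^{A(t-a)}v$. Choose $\theta$ by Lemma 2. ∎

By (11), $\lambda\le H^{-1}\ln(1/(cf_0))$ in D1. Letting $f_0\to0$ and then $\eta\to0$ proves part 1.

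### A2: The Proofs of Proposition 5, Parts 2–3, and Theorem 2

As in data-rate arguments [11], we follow sets of states that the controller cannot tell apart.

Let $a_k=kH$. For $k\ge1$, each sensor takes one sample in $[a_k-\eta,a_k]$ and reports it throughout $[a_k+\eta,a_{k+1}+\eta)$. Before $a_1+\eta$, it reports the zero value at time $-\eta$. The resulting delays lie in $[\eta,\tau_M]$.

A *$V$-bundle of radius $r$ at step $k$* is a family of scenarios indexed by $v\in V$, $|v|\le r$, with three properties. All members have the same output on $[0,a_k+\eta)$. All have $D=0$ on $[a_k-\eta,\infty)$. Their states have the form
$$x^v(t)=\bar x(t)+\mathrm e^{A(t-a_k)}v,\qquad |t-a_k|\le\eta.$$
These properties do not depend on the choice of the $k$th sampling instants.

An injection on $(a_k,a_k+\eta)$ does not affect the $k$th sample. By Lemma 3, a scenario that is $r$-large at $a_k$ therefore yields an $\mathbb R^n$-bundle of radius $cf_0r$ at step $k+1$.

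**Lemma 5.** *Consider D4 with $\eta$ small enough, and let $V_j\ne\{0\}$. For suitable $k$th sampling instants, a $V_j$-bundle of radius $r$ at step $k$ contains a $V_{j+1}$-bundle of radius $cr$ at step $k+1$, all of whose members satisfy $|x(a_k)|\ge cr$.*

**Proof.** For $i\in I_{j+1}$, consider the affine function
$$v\mapsto x_i^v(a_k)-x_i^v(a_k-\eta).$$
Its linear part is the $i$th row of $I-\mathrm e^{-A\eta}=\eta A+O(\eta^2)$. For small $\eta$, this row is nonzero on $V_j$. Add to these functions the map $v\mapsto x^v_{i_0}(a_k)$, for one $i_0\in I_j$.

Each of these at most $n+1$ functions has absolute value below $c_1r$ only on a slab of width $O(c_1r)$. For a small fixed $c_1$, the slabs cannot cover the ball of radius $r/2$ in $V_j$, by comparison of volumes. Choose $v^*$ in this ball and outside all the slabs.

Retain the members $v^*+v'$ with $v'\in V_{j+1}$ and $|v'|\le c_2r$, where $c_2\le1/2$ and $\mathrm e^{|A|\eta}c_2<c_1/2$. They satisfy $|x(a_k)|\ge c_1r/2$.

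For $i\in I_{j+1}$, let $Y_i$ be the mean of $x_i^{v^*}(a_k-\eta)$ and $x_i^{v^*}(a_k)$. For every retained member, the two endpoint values of $x_i$ lie on opposite sides of $Y_i$. Sample that member at an instant where $x_i=Y_i$. For $i\notin I_{j+1}$, (3) shows that $x_i$ does not depend on $v'$, and we sample it at $a_k$.

All retained members now have the same output, and hence the same input, before $a_{k+1}+\eta$. Since $V_{j+1}$ is $A$-invariant, they contain a bundle of radius $\mathrm e^{-|A|H}c_2r$ at step $k+1$. There are finitely many distinct spaces $V_j$, so the constants can be chosen independently of $j$. ∎

**Proof of Theorem 2.** With $D=0$, the unit ball of initial states contains a $V_0$-bundle at step 1.

If $\ell<\infty$, Lemma 5 gives a $V_{\ell-1}$-bundle of positive radius at step $\ell$. Some member has $x(\ell H)\ne0$. Letting $\eta\to0$ shows that the settling time is at least $\ell\tau_M$. The linear controller of Proposition 1 settles by time $\ell(\tau_M+\eta)$.

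If $\ell=\infty$, Lemma 5 can be applied indefinitely. The initial states of the successive bundles form nested nonempty compact sets. A point of their intersection, with the sampling instants assigned to it, gives $|x(kH)|\ge c^k$ for all $k\ge1$. ∎

**Proof of part 2.** If $\ell=\infty$, Theorem 2 bounds $\lambda$ independently of $f_0$. Let $\ell<\infty$, and take a scenario that is $r$-large at $a_k$. One injection and $\ell-1$ applications of Lemma 5 give a $V_{\ell-1}$-bundle of radius $cf_0r$ at step $k+\ell$. By Lemma 2, one of its members is $cf_0r$-large at $a_{k+\ell}$. Apply (11) with $T=\ell H$, and let $f_0\to0$ and then $\eta\to0$. ∎

**Proof of part 3.** Now all sensors use the same sampling instant. Take a scenario that is $r$-large at $a_k$, and form the $\mathbb R^n$-bundle of radius $R=cf_0r$ at step $k+1$. Write $a=a_{k+1}$. Given $v^*$, define a continuous curve $v(s)$ on $[a-\eta,a]$ by
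$$\bar x(s)+\mathrm e^{A(s-a)}v(s)=\bar x(a)+v^*.$$
Then $v(a)=v^*$. Moreover, $v(a-\eta)-v^*$ is affine in $v^*$, with linear part $\mathrm e^{A\eta}-I$, which is nonzero for small $\eta$. Hence some $v^*$ with $|v^*|=R/2$ gives $|v(a-\eta)-v^*|\ge c_1R$, where $c_1=\frac12\min\{1,|\mathrm e^{A\eta}-I|\}$.

Choose $s$ with $|v(s)-v^*|=c_1R$. Both $v^*$ and $v(s)$ belong to the bundle. Sampled at $a$ and at $s$ respectively, they give the same reading. Their inputs therefore agree before $a_{k+2}+\eta$, and their states are at least $cR$ apart on $[a_{k+2},a_{k+2}+\eta]$. One of the two is thus $cf_0r$-large at $a_{k+2}$. Apply (11) with $T=2H$ and pass to the limits as before. ∎

### A3: The Proof of Proposition 5, Part 4

A time-varying controller may favor different delays at different times, while the true delay stays fixed. We therefore follow $L\ge3$ constant delays at once. We show that the controller can favor at most two of them in each round.

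Choose $b$ with $Ab\ne0$. Choose $\tau^1,\dots,\tau^L\in[\tau_M-\eta/100,\tau_M]$ so that the vectors $\mathrm e^{A\tau^i}b$ are distinct. Suppose that, for each $i$, a scenario with delay $\tau^i$ is $r_i$-large at $a$, with corresponding set $E_i$.

*Claim.* Among any three indices, there is an $i$ whose scenario can be changed into one that is $cf_0r_i$-large at $a+2H$.

The three sets $E_i+\tau^i$ have total measure at least $9\eta/8$ and lie in an interval of length $1.01\eta$. Two of them, with indices $i$ and $j$, therefore have an open intersection of measure at least $\eta/30$. Choose a continuous $\phi$ supported in this intersection, with $\int\phi=1$ and $0\le\phi\le60/\eta$. Put
$$p(t)=\mathrm e^{A(t-a)}b\int_{-\infty}^t\phi(s)\,\mathrm ds.$$

For $\nu\in\{i,j\}$, let $\delta^\nu$ be the zero-state response of the linear closed loop with delay $\tau^\nu$ and $D=0$ to the forcing $\phi(t+\tau^\nu)\mathrm e^{A(t+\tau^\nu-a)}b$. Then
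$$\delta^\nu(t)=p(t+\tau^\nu)+z^\nu(t),$$
where $z^\nu$ is the contribution of the control input. The output of this response is $p(t)+z^\nu(t-\tau^\nu)$.

The forcing starts after $a$, so $z^\nu=0$ up to $a+\tau^\nu$. Both outputs therefore equal $p$ up to time $a+2H+\eta$. By causality, $z^i=z^j$ up to that time. On $J=[a+2H,a+2H+\eta]$, we obtain
$$\delta^i(t)-\delta^j(t)=\mathrm e^{A(t-a)}\big(\mathrm e^{A\tau^i}-\mathrm e^{A\tau^j}\big)b.$$
Thus one of the responses, say $\delta^i$, has norm at least $c$ on at least half of $J$.

The function $\phi(\cdot+\tau^i)$ is supported in $E_i$. By Lemma 3 and linearity, we may add $\theta cf_0r_i\delta^i$ to the solution of scenario $i$, for any $|\theta|\le1$. Lemma 2 now proves the claim, with density $\frac34\cdot\frac12=\frac38$.

By the claim, all but at most two scenarios can be advanced by $2H$ at the cost of a factor $cf_0$. Advance the others by applying Lemma 4 twice, at the cost of $(cf_0)^2$. After $N$ rounds,
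$$\prod_{i=1}^Lr_i\ge r_0^L(cf_0)^{N(L+2)}.$$
The largest $r_i$ is at least the geometric mean, so (11) gives
$$\lambda\le\frac{1+2/L}{2H}\ln\frac1{cf_0}.$$
Let $f_0\to0$, and then let $L\to\infty$ and $\eta\to0$. ∎

### A4: The Proof of Proposition 5, Part 5

We construct $2^k$ responses whose alternating sum stays invisible to the controller for nearly $k+1$ delays.

Take $\gamma=\frac34\,2^{-k}$. Consider a scenario that is $r$-large at $a$, whose delay is at least $\tau_M-\eta$ and equals $\tau_M$ from $a+2\eta$ on. We measure time from $a$, so that $E\subset(0,\eta)$.

For $j=1,\dots,k$, fix a smooth function $\chi_j$ with values in $[0,1]$, supported in $[2\eta,(j+1)H+\eta]$ and equal to one on $[H,(j+1)H]$. Fix $\bar s>0$ such that
$$k\bar s\le\min\{\eta,\mu\},\qquad k\bar s\max_{j,t}|\dot\chi_j(t)|\le\mu,\qquad\bar s|A|<1.$$

*Step 1: Choice of shifts.* We use the standard pigeonhole proof of Szemerédi's cube lemma. Let $O_0=E$ and $\gamma_0=\gamma$. Given an open set $O_{j-1}\subset(0,\eta)$ of measure at least $\gamma_{j-1}\eta$, put $L_j=\lceil3/\gamma_{j-1}\rceil$.

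The translates of $O_{j-1}$ by $i\bar s/L_j$, $0\le i<L_j$, have total measure at least $3\eta$ and lie in an interval of length $2\eta$. Two of them overlap in measure at least $\gamma_j\eta$, where $\gamma_j=L_j^{-2}$. Thus, for some $s_j\in[\bar s/L_j,\bar s]$, the set
$$O_j=O_{j-1}\cap(O_{j-1}-s_j)$$
has measure at least $\gamma_j\eta$.

For $\omega\in\{0,1\}^k$, write $s_\omega=\sum_j\omega_js_j$. Then $O_k+s_\omega\subset E$ for every $\omega$. Choose a continuous $\phi$ supported in $O_k$, with $\int\phi=1$ and $0\le\phi\le2/(\gamma_k\eta)$. Choose $b$ with $A^kb\ne0$, and put $p(t)=\mathrm e^{At}b\int_{-\infty}^t\phi$.

*Step 2: The responses.* For each $\omega$, keep the old delay before $2\eta$, and afterwards use
$$\tau^\omega(t)=\tau_M-\sum_{j=1}^k\omega_js_j\chi_j(t).$$
This delay satisfies the restrictions of Theorem 1 and is at least $H+\eta$. The change does not affect $E$.

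Let $\delta^\omega$ be the zero-state response of the linear closed loop with this delay and $D=0$ to the forcing $\phi(t-s_\omega)\mathrm e^{A(t-s_\omega)}b$. Let $y^\omega$ be its output, and let $z^\omega$ be the contribution of the control input. Then $\delta^\omega(t)=p(t-s_\omega)+z^\omega(t)$. The output vanishes for $t<H$, and for $t\ge H$ it is
$$y^\omega(t)=p\Big(t-\tau_M-\sum_j\omega_js_j\big(1-\chi_j(t)\big)\Big)+z^\omega\big(t-\tau^\omega(t)\big).\tag{12}$$

*Step 3: Cancellation.* Let $\nabla_j$ be the mixed difference in $\omega_1,\dots,\omega_j$, where each difference is the value at 1 minus the value at 0. Let $\nabla_0$ be the identity. We claim that, for $0\le j\le k$ and all values of the remaining $\omega_i$,
$$\nabla_jz(t)=0,\qquad t\le(j+1)H.\tag{13}$$
The controller is linear and causal, so it suffices to prove $\nabla_jy(t)=0$ for $t<(j+1)H$. This holds for $j=0$.

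Let $j\ge1$, assume (13) for all smaller indices, and let $H\le t<(j+1)H$. Since $\chi_j(t)=1$, the first term of (12) does not depend on $\omega_j$. Hence $\nabla_j$ annihilates it.

For the second term, take the least $i\ge0$ with $t\le(i+2)H+\eta$. Then $i<j$ and $t-\tau^\omega(t)\le(i+1)H$. By minimality of $i$, the functions $\chi_1,\dots,\chi_i$ vanish at $t$. Thus $\tau^\omega(t)$ does not depend on $\omega_1,\dots,\omega_i$. Applying $\nabla_i$ to the second term gives $(\nabla_iz)(t-\tau^\omega(t))$, which is zero by the induction hypothesis. Therefore $\nabla_j$ annihilates this term too, and (13) follows.

*Step 4: Conclusion.* Let $T=(k+1)H-\eta$. On $[T,T+\eta]$, (13) gives
$$\nabla_k\delta(t)=\mathrm e^{At}\prod_{j=1}^k\big(\mathrm e^{-As_j}-I\big)b.$$
Since $0<s_j|A|<1$, the matrix product equals $A^k$ times an invertible matrix commuting with $A$. The $s_j$ range over fixed compact intervals of positive numbers. Hence $|\nabla_k\delta|\ge c$ on $[T,T+\eta]$. For some $\omega$, it follows that $|\delta^\omega|\ge2^{-k}c$ on a subset of measure at least $2^{-k}\eta$.

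Continue the given scenario with the delay $\tau^\omega$. Since $\phi(\cdot-s_\omega)$ is supported in $E$, Lemma 3 and linearity allow us to add $\theta cf_0r\,\delta^\omega$ to its solution for any $|\theta|\le1$. By Lemma 2, one such scenario is $cf_0r$-large at $T$, with density $\gamma$. Its delay equals $\tau_M$ from $T+2\eta$ on, so the construction can be repeated.

Starting from the constant delay $\tau_M$ and applying (11), we obtain $\lambda\le T^{-1}\ln(1/(cf_0))$. Let $f_0\to0$ and then $\eta\to0$. ∎
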